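# Exact inconsistency thresholds for common variational inclusions and fixed point problems in hyperbolic spaces of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel splitting methods on Hadamard manifolds assume that $N$ inclusions or fixed point equations have a common solution. We determine how far this assumption can be relaxed on the hyperbolic space $\mathbb H^n$. Suppose that some point within distance $R$ of the starting point violates each constraint by at most $\varepsilon$, and that a point with residual at most $\rho>\varepsilon$ is wanted. For fixed $n\ge2$, $\varepsilon$ and $\rho$, there is an explicit threshold $E_n(\rho)$. If $\varepsilon<E_n(\rho)$, then $O(N^2R^2)$ evaluations suffice. If $\varepsilon>E_n(\rho)$ and $N$ is at least a suitable multiple of $R$, every randomized method needs $e^{\Omega(R)}$ evaluations. For $n\ge3$ the threshold is $\rho\tanh2\rho$ for unit-step resolvents and $\log(2\cosh\rho-1)$ for nonexpansive mappings. In the plane both thresholds are asymptotic to $\rho/\sqrt2$ as $\rho\to0$. The proof bounds the complexity on both sides by packing numbers of porous subsets of the ideal boundary.

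## 1. Introduction

Let $\mathbb M$ be a Hadamard manifold, let $A_j=\Psi_j+\varphi_j$ be monotone vector fields, and let $U$ be nonexpansive. The common solution problem asks for a point $x$ with
$$0\in A_j(x)\quad(j=1,\dots,N),\qquad Ux=x. \tag{1.1}$$
In Hilbert space, Suparatulatorn et al. and Mouktonglang et al. treated such systems by parallel versions of Tseng's method; see the account in [1]. Algorithm 3.3 of [1] carries this approach to Hadamard manifolds. It computes one candidate for each constraint, keeps the farthest one, and adds inertial, Mann and viscosity steps.

Assumption (A2) of [1] requires (1.1) to be exactly solvable. An arbitrarily small perturbation of the data can destroy this property. We therefore ask how much inconsistency an efficient method can tolerate.

Fix $o\in\mathbb M$, $R\ge1$ and $0<\varepsilon<\rho$. For mappings $T_1,\dots,T_N:\mathbb M\to\mathbb M$, the residual is the distance to the farthest candidate,
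$$r(x)=\max_j d(x,T_jx).$$
We consider both kinds of constraint in (1.1).

- **(F)** The $T_j$ are nonexpansive, and $r(a)\le\varepsilon$ for some $a$ in the closed ball $B(o,R)$.
- **(I)** The $T_j$ are the unit-step resolvents of monotone fields $A_j$, and for some $a\in B(o,R)$ every $A_j(a)$ contains a vector of norm at most $\varepsilon$.

Let $Q$ be the least number of evaluations $(j,x)\mapsto T_jx$ with which a randomized algorithm, on every instance, returns a point with $r\le\rho$ with probability at least $1/2$. Only evaluations are counted. All our upper bounds are deterministic.

On $\mathbb R^n$ with $n$ fixed, a grid search gives $Q=O(NR^n)$ whenever $\varepsilon<\rho$. On $\mathbb H^n$, with curvature $-1$, there is instead a transition at the following values.

| | $E_n(\rho)$ for $n\ge3$ | $E_2(\rho)$ |
|---|---|---|
| (F) | $\log(2\cosh\rho-1)$ | $\log\Big(\cosh\rho+\dfrac{\sinh\rho}{\sqrt{1+e^{-\rho}}}\Big)$ |
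| (I) | $\rho\tanh2\rho$ | $\rho\,\dfrac{1+\sqrt{1+e^{-2\rho}}\,\tanh\rho}{\sqrt{1+e^{-2\rho}}+\tanh\rho}$ |

Theorem 3.1 shows, for fixed $n,\varepsilon,\rho$, that $Q=O(N^2R^2)$ when $\varepsilon<E_n(\rho)$. When $\varepsilon>E_n(\rho)$, a system of $O(R)$ constraints already forces $Q$ to be exponential in $R$. For $n\ge3$ the exponential rate then lies between $n-2$ and $n-2+O_n(1/\log(\rho/\varepsilon))$.

Thus, for small $\varepsilon$, the best residual available at polynomial cost is about $\sqrt2\,\varepsilon$ in the plane, but of order $\sqrt\varepsilon$ from dimension three on. Theorem 3.2 treats few nonexpansive mappings, including $N=2$, for $n\ge3$ and $64\rho^2\le\varepsilon\le\rho/4$. Section 4 shows that the algorithm of [1] does not attain the threshold for small $\varepsilon$.

Inconsistent feasibility problems are surveyed by Censor and Zaknoon [2]. For projections the residual is convex, whereas here it need not be. Hamilton and Moitra [3] and Criscitiello and Boumal [4] turned the volume growth of hyperbolic space into lower bounds for geodesically convex minimization, and tight bounds were obtained recently in [5, 6]. Those bounds are polynomial in the radius. Hiding a small modification from an algorithm is a classical device [7], and the dimension bound for very porous sets is due to Mattila and Salli [8, 9]. To our knowledge, the thresholds above and their connection with porosity are new. No result of [1] is used in the proofs.

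## 2. Preliminaries

Write $[x,y]$ for the geodesic segment, and $e_x(y)$ for the unit vector at $x$ pointing to a point or ideal point $y$. Neighborhoods are closed. A *$\tau$-net* of a set is a maximal $\tau$-separated subset.

A subset of $T\mathbb M$ is *monotone* if
$$\langle v,e_x(x')\rangle+\langle v',e_{x'}(x)\rangle\le0 \tag{2.1}$$
for all its elements $(x,v)$, $(x',v')$ with $x\ne x'$. The resolvent $T$ of a monotone field $A$ is defined by $\exp_{Tx}^{-1}x\in A(Tx)$. It is single-valued and nonexpansive. It is defined everywhere if $A$ is maximal monotone with full domain [10]. Metric projections onto closed convex sets are the resolvents of their normal cones.

If $v\in A(a)$, then $a=T(\exp_av)$, so $d(a,Ta)\le\|v\|$. Hence (I) is a subclass of (F). In both classes $r$ is $2$-Lipschitz.

We use the half-space model $\mathbb H^n=\{(\xi,h):\xi\in\mathbb R^{n-1},\ h>0\}$, with Euclidean norm $|\cdot|$. In this model
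$$2\sinh\frac{d(x,y)}2=\frac{|x-y|}{\sqrt{h(x)h(y)}}. \tag{2.2}$$
The Busemann functions are $b_\infty=-\log h$ and $b_\zeta=\log(|x-\zeta|^2/h)$ for $\zeta\in\mathbb R^{n-1}$. For every ideal point $\zeta$ and unit vector $u$ at $x$,
$$b_\zeta(\exp_x(-tu))-b_\zeta(x)=g\big(t,\langle u,e_x(\zeta)\rangle\big),\qquad g(t,c)=\log(\cosh t+c\sinh t). \tag{2.3}$$

We identify unit vectors with their Euclidean directions and write $\nu$ for the downward direction. At $x=(\xi,h)$, the vector $e_x(\zeta)$ is the inverse stereographic image of $(\zeta-\xi)/h$, and
$$\angle(\nu,e_x(\zeta))=2\arctan(|\zeta-\xi|/h). \tag{2.4}$$
Differentiation shows that, in angular distance, $e_x(\zeta)$ is $(2/h)$-Lipschitz in $\zeta$, and $2$-Lipschitz in $x$ for the metric $d$.

**Lemma 2.1.** *Suppose the curvature is at most $-1$. A geodesic segment or ray at distance at least $\ell>0$ from $x$ subtends an angle at most $4e^{-\ell}$ at $x$.*

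**Proof.** Split the segment at its point nearest to $x$. Each resulting nondegenerate triangle has an angle at least $\pi/2$ there. Angles do not decrease on passing to a comparison triangle in $\mathbb H^2$. So each angle at $x$ is at most the angle of parallelism $2\arctan e^{-\ell}$. Rays follow by taking a limit. ∎

**Lemma 2.2.**

*(a) A nonexpansive mapping from a subset of $\mathbb H^n$ into $\mathbb H^n$ has a nonexpansive extension to $\mathbb H^n$.*

*(b) A monotone subset of $T\mathbb H^n$ whose vectors have bounded norms lies in the graph of a monotone field whose resolvent is defined everywhere.*

**Proof.** Part (a) is Valentine's theorem [11].

For (b) we use the infinitesimal Pogorelov map. In the hyperboloid model write $x=x_0(1,k)$ with $|k|<1$. Write a tangent vector at $x$ as $v=x_0(F\cdot k,F)$, so that $|F|\le\|v\|$. The left side of (2.1) equals
$$-\frac{x_0x_0'}{\sinh d(x,x')}\,(F-F')\cdot(k-k').$$
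Thus the bijection $(x,v)\mapsto(k,F)$ turns monotonicity on $\mathbb H^n$ into Euclidean monotonicity on the open unit ball.

By the Debrunner–Flor theorem, a Euclidean monotone operator with bounded range has a maximal monotone extension with bounded range and full domain (apply [12, Chapter II] to the inverse operator). This extension is upper semicontinuous with compact convex values, so its restriction to the open ball is maximal there. Transfer it back to $\mathbb H^n$ and apply [10]. ∎

**Lemma 2.3.** *Consider a random instance, fixed mappings $T_j^0$, and a random set $H$. Suppose that $T_j=T_j^0$ for all $j$ and $r>\rho$ outside $H$. If $\Pr(x\in H)\le p$ for every $x$, then $Q+1\ge1/(2p)$.*

**Proof.** Fix the algorithm's random choices and run it against the $T_j^0$ for at most $Q$ evaluations. Its queries and output are at most $Q+1$ points, independent of the instance. If none lies in $H$, the true run is identical and fails. So the success probability is at most $(Q+1)p$. ∎

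**Definition 2.1.** Let $0<\alpha,\beta<\pi/2$. A set $Z\subset\mathbb R^{n-1}$ is *$(\alpha,\beta)$-porous at* $x\in\mathbb H^n$ if there is a unit vector $u$ with
$$\angle(u,\nu)\le\beta,\qquad \angle(u,e_x(\zeta))\ge\alpha\quad\text{for all }\zeta\in Z.$$
For $e^{-t}\le s\le1$, consider the $s$-separated subsets of the closed unit ball that are $(\alpha,\beta)$-porous at every $x$ with $s\le h(x)\le1$. Let $\mathcal P(\alpha,\beta;t)$ be the largest cardinality of such a set, over all these $s$. If all such sets are empty, let it be $1$.

**Lemma 2.4.** *The following bounds hold, with $c,C>0$ independent of $t$.*

*(a) If $n\ge3$ and $\alpha\le\beta$, then $\mathcal P\ge ce^{(n-2)t}$.*

*(b) If $n=2$ and $2\alpha<\beta$, then $\mathcal P\ge ce^{ct}$.*

*(c) If $n=2$ and $2\alpha>\beta$, then $\mathcal P\le C$.*

*(d) If $\alpha\ge\pi/2-\vartheta$ with $0<\vartheta\le1/25$, then $\mathcal P\le C\exp\big((n-2+c_n/\log(1/\vartheta))t\big)$, where $c_n$ depends only on $n$.*

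**Proof.** (a) Let $Z$ be a hyperplane through the origin of $\mathbb R^{n-1}$. Given $x$, choose its horizontal unit normal $\omega$ so that $\langle\omega,e_x(\zeta)\rangle\le0$ on $Z$. Then $u=\cos\beta\,\nu+\sin\beta\,\omega$ satisfies $\langle u,e_x(\zeta)\rangle\le\cos\beta$ on $Z$. So $Z$ is porous at every point. Take an $e^{-t}$-net of its unit ball.

(b) Choose $0<\lambda\le1/3$ with $4\alpha+96\lambda<2\beta$, and let
$$Z=\Big\{\sum_{i=1}^k\omega_i\lambda^i:\ \omega_i\in\{0,1\}\Big\}.$$
Two points whose digits first differ at place $i$ are between $\lambda^i/2$ and $2\lambda^i$ apart.

Fix $x=(\xi,h)$. Points with $|\zeta-\xi|>3h$ make an angle greater than $3\pi/4>\alpha+\beta$ with $\nu$, so they impose no condition. The remaining points form at most two groups of diameter at most $24\lambda h$. Indeed, the first place $i$ at which any two of them differ has $\lambda^i\le12h$, and we group them by that digit.

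These groups forbid arcs of directions of total length at most $4\alpha+96\lambda<2\beta$. So $Z$ is porous at every point. It has $2^k$ elements and is $(\lambda^k/2)$-separated.

(c) Suppose two points of an admissible set are at distance $\Delta\ge s$. Consider the point above their midpoint at height $h=\Delta/(2\tan(\beta/4))\ge s$. It sees them at angles $\pm\beta/2$ from $\nu$. Since $\alpha>\beta/2$, porosity fails there, so $h>1$. The set is therefore $2\tan(\beta/4)$-separated.

(d) This is a finite-scale form of the Mattila–Salli bound, and we give the usual covering argument. Let $Z$ be admissible, $\zeta\in Z$ and $s\le h\le1$. Porosity at $(\zeta,h)$ gives an empty open cap of directions of radius $\pi/4-\vartheta$, centered at angle $\pi/4$ from $\nu$. By (2.4), $Z$ misses an open ball with center $\zeta+h\omega_\zeta/2$ and radius $(1/2-\vartheta)h$, where $|\omega_\zeta|=1$. Consequently,
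$$\langle\zeta'-\zeta,\omega_\zeta\rangle\le5\vartheta h\qquad\text{for }\zeta'\in Z\text{ with }|\zeta'-\zeta|\le2\sqrt\vartheta\,h.$$

Split the points of $Z$ in a ball of radius $\sqrt\vartheta\,h$ into $O_n(1)$ classes, so that in each class $\omega_\zeta$ is within $1/2$ of a fixed unit vector $\omega$. Within a class,
$$|\langle\zeta'-\zeta,\omega\rangle|\le5\vartheta h+\tfrac12|\zeta'-\zeta|.$$
So points at least $20\vartheta h$ apart have projections on $\omega^\perp$ at least $10\vartheta h$ apart. It follows that this part of $Z$ is covered by $O_n(\vartheta^{-(n-2)/2})$ balls of radius $\vartheta h$.

Apply this for $h=1,\vartheta^{1/2},\vartheta,\dots$ while $h\ge s$. There are at most $1+2t/\log(1/\vartheta)$ steps, and each final ball contains at most one point of $Z$. ∎

## 3. Main result

### 3.1. Assumption

The instance belongs to (F) or (I), the curvature of $\mathbb M$ is at most $-1$, and $n,\varepsilon,\rho$ are fixed. Constants $c,C>0$ never depend on $N$ or $R$. Put
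$$\Phi(\rho,c)=g(\rho,c)\ \text{ in case (F)},\qquad \Phi(\rho,c)=\rho\,\partial_tg(\rho,c)\ \text{ in case (I)}.$$
In both cases $\Phi(\rho,\cdot)$ increases strictly from $-\rho$ to $\rho$ on $[-1,1]$. Define angles $\alpha\in(0,\pi)$ and $\beta\in(0,\pi/2)$ by
$$\Phi(\rho,\cos\alpha)=\varepsilon,\qquad\Phi(\rho,-\cos\beta)=0.$$
Then $\cos\beta=\tanh(\rho/2)$ in case (F), and $\cos\beta=\tanh\rho$ in case (I). The entries of the table are $\Phi(\rho,\cos\beta)$ and $\Phi(\rho,\cos(\beta/2))$. Hence
$$\varepsilon<E_n(\rho)\iff\begin{cases}\alpha>\beta,&n\ge3,\\ \alpha>\beta/2,&n=2,\end{cases}\tag{3.1}$$
and the same holds with the inequalities reversed.

Say that $q$ is a *$\sigma$-attractor* of $T$ at $x$ if
$$d(Tx,q)\le d(x,q)+\sigma\ \text{ in case (F)},\qquad \langle\exp_{Tx}^{-1}x,\exp_{Tx}^{-1}q\rangle\le\sigma\,d(Tx,q)\ \text{ in case (I)}.$$
The point $a$ is an $\varepsilon$-attractor of every $T_j$ at every point.

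**Lemma 3.1.** *Let $d(x,Tx)>\rho>\sigma\ge0$ and $u=-e_x(Tx)$. If $q$ is a $\sigma$-attractor of $T$ at $x$, then $q\neq x$ and $\Phi(\rho,\langle u,e_x(q)\rangle)\le\sigma$.*

**Proof.** The equality $q=x$ would give $d(x,Tx)\le\sigma$. Passing to the comparison triangle of $x,Tx,q$ in $\mathbb H^2$ preserves the hypothesis and does not decrease $\langle u,e_x(q)\rangle$. So we work in $\mathbb H^2$. Since $\Phi(\rho,-1)<0$, we may assume $e_x(q)\ne-u$.

Let $y_t=\exp_x(-tu)$ and $f(t)=d(y_t,q)-d(x,q)$. At $t=d(x,Tx)$, the hypothesis reads $f(t)\le\sigma$ in case (F) and $tf'(t)\le\sigma$ in case (I). By convexity, the same inequality holds at $t=\rho$.

Now move $q$ to infinity along the ray from $x$. The value $f(\rho)$ does not increase, by the triangle inequality. Neither does $f'(\rho)=\cos\angle_{y_\rho}(x,q)$, since this angle opens. In the limit, (2.3) gives the claim. ∎

The next lemma supplies, for each constraint separately, a known attractor with arbitrarily small error.

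**Lemma 3.2.** *Let $0<\sigma\le1$. With $O((R+\varepsilon)^2/\sigma^2)$ evaluations of $T_j$, one finds a point $q_j\in B(o,10R+2\varepsilon)$ that is a $\sigma$-attractor of $T_j$ at every $x\in B(o,6R)$.*

**Proof.** Write $T=T_j$. For every $x$ we have $d(o,Tx)\le2R+\varepsilon+d(o,x)$. Put $R'=8R+\varepsilon$ and $\delta=\sigma/(2R')$, and let $\Pi$ be the projection onto $B(o,R')$. The viscosity mapping
$$Sx=\exp_o\big((1-\delta)\exp_o^{-1}\Pi Tx\big)$$
is a $(1-\delta)$-contraction, and $d(Sx,\Pi Tx)\le\sigma/2$. For $k=\lceil\delta^{-2}\rceil$, the point $p=S^ko$ satisfies $d(p,Sp)\le(1-\delta)^kR'\le\sigma/2$. So $q=Tp$ satisfies $d(p,\Pi q)\le\sigma$.

Let $x\in B(o,6R)$ and $w=Tx$. Both points are fixed by $\Pi$. In case (F),
$$d(w,q)\le d(x,p)\le d(x,\Pi q)+\sigma\le d(x,q)+\sigma.$$
In case (I), monotonicity and the nonexpansiveness of $\exp_q^{-1}$ give
$$\langle\exp_w^{-1}x,\exp_w^{-1}q\rangle\le-\langle\exp_q^{-1}p,\exp_q^{-1}w\rangle\le\sigma d(q,w)-\langle\exp_q^{-1}\Pi q,\exp_q^{-1}w\rangle .$$
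Twice the last inner product is at least $d^2(q,\Pi q)+d^2(q,w)-d^2(\Pi q,w)\ge0$. ∎

Let $\mathcal S=\bigcup_j[o,q_j]$. This set has length $O(NR)$. Given $0<\eta<\pi/2-\beta$, choose $0<\sigma<\min\{1,\rho\}$ and $\ell\ge1$ with
$$\sigma\le\Phi\big(\rho,-\cos(\beta+\eta/2)\big),\qquad 4e^{-\ell}\le\eta/2. \tag{3.2}$$
Suppose $x\in B(o,6R)$ and $r(x)>\rho$. Let $T_jx$ be the farthest candidate and put $u(x)=-e_x(T_jx)$. The two lemmas give
$$\angle(u(x),e_x(a))\ge\alpha,\qquad\angle(u(x),-e_x(q_j))\le\beta+\eta/2. \tag{3.3}$$

**Proposition 3.1.** *Let $\mathbb M$ have curvature in $[-b^2,-1]$. If $\alpha>\beta$, then $Q\le CN^2R^2$, where $C$ may depend on $b$.*

**Proof.** Take $\eta<\alpha-\beta$. We claim that the $\ell$-neighborhood of $\mathcal S$ contains a point with $r\le\rho$. This is clear if it contains $a$. Otherwise some interior point $x$ of $[o,a]$ has $d(x,\mathcal S)=\ell$. By Lemma 2.1, every $-e_x(q_j)$ is within $\eta/2$ of $-e_x(o)=e_x(a)$. If $r(x)>\rho$, then (3.3) gives $\alpha\le\beta+\eta$, a contradiction.

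The condition $\alpha>\beta$ persists for some $\rho_0\in(\varepsilon,\rho)$. Apply the claim to $\rho_0$, and evaluate $r$ on a $\frac12(\rho-\rho_0)$-net of the neighborhood. By volume comparison this net has $O(NR)$ points. ∎

### 3.2. Algorithm

From now on $\mathbb M=\mathbb H^n$. For the algorithm and Lemmas 3.3 and 3.4, assume $\alpha\le\beta$ and fix $0<\eta<\min\{\alpha,\pi/2-\beta\}$.

**Initialization.** Choose $\sigma,\ell$ by (3.2). Put $\Lambda=3e^\ell$ and $\tau=\min\{1/10,\ \eta/4,\ (\rho-\varepsilon)/2\}$.

**Step 1.** Compute $q_1,\dots,q_N$ by Lemma 3.2.

**Step 2.** Evaluate $r$ on a $\tau$-net $Y$ of the $(2\Lambda+3)$-neighborhood of $\mathcal S$.

**Step 3.** For each $z\in Y\setminus\{o\}$, choose half-space coordinates in which $z=(0,1)$ and $o$ lies vertically above $z$. Run the following search in each of these charts, letting the searches take turns one evaluation at a time.

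Let $Z_0$ be the closed unit ball of $\mathbb R^{n-1}$. For $k=0,\dots,\lfloor R\rfloor$, put
$$V_k=\{(\xi,h):e^{-k-1}\le h\le e^{-k},\ \operatorname{dist}(\xi,Z_k)\le h\}.$$
Evaluate $r$ on a $\tau$-net $X_k$ of $V_k$ and on a $\tau$-net of the $\ell$-neighborhood of $V_k$. Then set
$$Z_{k+1}=\{\zeta\in Z_k:\angle(u(x),e_x(\zeta))\ge\alpha-\eta/2\text{ for all }x\in X_k\}.$$

**Stopping criterion.** Stop at the first point found with $r\le\rho$.

**Lemma 3.3.** *The algorithm stops after at most $CN^2R^2\,\mathcal P(\alpha-\eta,\beta+\eta;R)$ evaluations.*

**Proof.** *One chart is suitable.* If Step 2 does not succeed, then $d(a,\mathcal S)>2\Lambda+3$. Take $z_0\in[o,a]$ with $d(z_0,\mathcal S)=2\Lambda+1$, and take $z\in Y$ within $\tau$ of $z_0$. The distances $d_1=d(z,o)$ and $d_2=d(z,a)$ exceed $1$, so
$$\cosh d(o,a)\ge e^{-2\tau}\cosh(d_1+d_2)>\cosh d_1\cosh d_2 .$$
Thus $d_2\le R$, and the angle at $z$ between $o$ and $a$ is obtuse. In the chart of $z$ we therefore have $a=(\zeta_a,h_a)$ with $|\zeta_a|\le1$ and $e^{-R}\le h_a\le1$.

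In this chart $|q_j|\ge\Lambda$ for all $j$. Otherwise $[o,q_j]$ would contain a point with $|\xi|\le\Lambda$ and $1\le h\le\Lambda$. Such a point is within $2\Lambda$ of $z$, whereas $d(z,\mathcal S)>2\Lambda$.

Every $x\in V_k$ satisfies $|x|\le3$ and $x\in B(o,6R)$. The upward ray from $q_j$ is therefore at distance at least $\log(\Lambda/3)=\ell$ from $x$. Lemma 2.1 and (3.3) give
$$\angle(u(x),\nu)\le\beta+\eta\qquad\text{for }x\in X_k\text{ with }r(x)>\rho. \tag{3.4}$$

*The search in this chart succeeds.* Suppose that $\zeta_a\in Z_k$, that $h_a\le e^{-k}$, and that stage $k$ fails. Then $d(a,V_k)>\ell$. Since $V_k$ contains $\{\zeta_a\}\times[e^{-k-1},e^{-k}]$, we get $h_a<e^{-k-1-\ell}$.

Lemma 2.1, applied to the downward ray from $a$, shows that $e_x(a)$ and $e_x(\zeta_a)$ differ by at most $\eta/2$ on $V_k$. So $\zeta_a\in Z_{k+1}$ by (3.3). By induction, failure at all stages would give $h_a<e^{-R}$, which is false.

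*The cost.* We claim that, for $k\ge1$, the set $Z_k$ is $(\alpha-\eta,\beta+\eta)$-porous at every $x=(\xi,h)$ with $e^{-k}\le h\le1$. Choose $i<k$ with $e^{-i-1}\le h\le e^{-i}$. If $x\notin V_i$, then $u=\nu$ works by (2.4). If $x\in V_i$, take $u=u(x')$ for some $x'\in X_i$ within $\tau$ of $x$. This works by (3.4), the definition of $Z_{i+1}$, and $2\tau\le\eta/2$.

An $e^{-k}$-net of $Z_k$ thus has at most $C\mathcal P$ points, for every $k\ge0$. The set $V_k$ is covered by that many hyperbolic balls of radius $4$. Each stage therefore costs at most $CN\mathcal P$. There are $O(R)$ stages and $O(NR)$ charts. ∎

Conversely, every porous set produces a hard instance.

**Lemma 3.4.** *There is $C$ such that, whenever $R\ge C$ and $N\ge CR$,*
$$Q+1\ge C^{-1}\,\mathcal P(\alpha+\eta,\beta-\eta;R-C).$$

**Proof.** Take a nonempty $s$-separated set as in Definition 2.1, with angles $(\alpha+\eta,\beta-\eta)$. A fixed fraction of it lies in a ball of radius $e^{-\rho}/2$. Translate that ball to the origin and call the resulting subset $Z$. Let $o=(0,1)$ and $a_\zeta=(\zeta,\lambda s)$ for $\zeta\in Z$, where $\lambda\le e^{-\rho}/2$ is a small constant chosen below.

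We exclude solutions in three regions. Only one mapping will depend on $\zeta$.

*The outer region.* Let $T_1$ be the projection onto the hyperbolic half-space $\{|x|\le e^{-\rho}\}$. It fixes every $a_\zeta$. It moves each point with $|x|>1$ by more than $\rho$.

*The lower region.* Put $s'=e^\rho s$, and let $T_2$ be the projection onto
$$K_\zeta=\bigcap_{\omega\in\mathbb R^{n-1},\ |\omega-\zeta|\ge s'}\{x:|x-(\omega,0)|\ge s'\}.$$
This intersection of hyperbolic half-spaces contains $a_\zeta$ and $\{h\ge s'\}$. Outside $H_\zeta=\{(\xi,h):|\xi-\zeta|<s'\}$ we have
$$T_2(\xi,h)=(\xi,\max\{h,s'\}).$$
Indeed, this point is the projection onto the half-space with $\omega=\xi$, and it lies in $K_\zeta$. So outside $H_\zeta$ the mapping $T_2$ does not depend on $\zeta$, and it moves each point with $h<s$ by more than $\rho$.

*The middle region.* By continuity, there are $\rho'>\rho$ and $\delta>0$ with
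$$\Phi(\rho',\cos(\alpha+\eta))\le\varepsilon-\delta,\qquad\Phi(\rho',-\cos(\beta-\eta))\le-\delta. \tag{3.5}$$
Let $X$ be a $\frac13(\rho'-\rho)$-net of $W=\{|x|\le1,\ h\ge s\}$. For $x\in X$, let $u_x$ be the direction given by porosity, and put $x^*=\exp_x(-\rho'u_x)$.

Let $L$ be a large constant. Partition $X$ into $O(1+\log(1/s))$ classes so that, within each class, heights differ by a factor at most $e$ and distances are at least $L$. This is done by greedy coloring in each layer $e^{-i-1}<h\le e^{-i}$. For each class we construct one mapping that sends $x$ to $x^*$ and meets the $\varepsilon$-condition at *all* the points $a_\zeta$.

In case (F), prescribe $x\mapsto x^*$ and $a_\zeta\mapsto a_\zeta^*=(\zeta,e^\varepsilon\lambda s)$. By (2.3) and (3.5),
$$h(x^*)\ge e^\delta h(x),\qquad\frac{|x^*-\zeta|^2}{h(x^*)}\le e^{\varepsilon-\delta}\frac{|x-\zeta|^2}{h(x)}. \tag{3.6}$$
We check nonexpansiveness on the three kinds of pair, using (2.2).

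1. For $a_\zeta,a_{\zeta'}$, the Euclidean distance is unchanged and the heights increase.
2. For $x,y$ in the class, we have $|x^*-x|\le e^{\rho'}h(x)$, and likewise for $y$. Hence $|x^*-y^*|\le\big(1+e^{\rho'+1/2}/\sinh(L/2)\big)|x-y|$. For large $L$ the factor is at most $e^\delta$, and the first inequality in (3.6) compensates for it.
3. For $x,a_\zeta$, we have $|x-a_\zeta|\ge(1-\lambda)|x-\zeta|$ and $|x^*-a_\zeta^*|\le(1+e^\varepsilon\lambda)|x^*-\zeta|$. The second inequality in (3.6) suffices once $1+e^\varepsilon\lambda\le e^{\delta/2}(1-\lambda)$.

Lemma 2.2(a) gives the required mapping.

In case (I), put $v_x=\exp_{x^*}^{-1}x$, and prescribe the graph elements $(x^*,v_x)$ and $(a_\zeta,\varepsilon\nu)$. Differentiating (2.3) and using (3.5), we get
$$\langle v_x,-\nu\rangle\le-\delta,\qquad\langle v_x,e_{x^*}(\zeta)\rangle\le\varepsilon-\delta.$$
We check (2.1) on the three kinds of pair.

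1. The geodesic between $a_\zeta$ and $a_{\zeta'}$ leaves both points upward, so both terms are nonpositive.
2. The points $x^*,y^*$ have a bounded ratio of heights and are at least $L-2\rho'$ apart. As $L\to\infty$, the direction from each to the other tends uniformly to $-\nu$. So both terms are negative for large $L$.
3. For $x^*,a_\zeta$, apply Lemma 2.1 to the downward ray from $a_\zeta$ and the upward ray from $x^*$. It gives $e_{x^*}(a_\zeta)=e_{x^*}(\zeta)+O(\lambda)$ and $e_{a_\zeta}(x^*)=-\nu+O(\lambda)$. The sum in (2.1) is then at most $-\delta+O(\lambda)$, which is negative for small $\lambda$.

Lemma 2.2(b) gives a field whose resolvent sends $x$ to $x^*$.

In both cases $r\ge\rho'$ on $X$, and hence $r>\rho$ on $W$.

*Conclusion.* We have $d(o,a_\zeta)\le1+\log(1/(\lambda s))\le R$ when $s\ge e^{C-R}$ and $C$ is large. We used $O(R)$ mappings; let any others be the identity. The three regions cover $\mathbb H^n$, so $r>\rho$ outside $H_\zeta$. Since $Z$ is $s$-separated, each point lies in $O(1)$ of the sets $H_\zeta$. Choose $\zeta$ uniformly in $Z$ and apply Lemma 2.3. ∎

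**Theorem 3.1.** *Let $\mathbb M=\mathbb H^n$ with $n\ge2$, and let $0<\varepsilon<\rho$. For each of the classes (F) and (I), there are $c,C>0$ depending only on $n,\varepsilon,\rho$ such that the following hold.*

*(i) If $\varepsilon<E_n(\rho)$, then $Q\le CN^2R^2$ for all $N,R\ge1$.*

*(ii) If $\varepsilon>E_n(\rho)$, $R\ge C$ and $N\ge CR$, then $Q\ge ce^{cR}$. If also $n\ge3$, then $Q\ge ce^{(n-2)R}$.*

*(iii) For all $N,R\ge1$, with $c_n$ depending only on $n$,*
$$Q\le CN^2R^2\exp\Big(\Big(n-2+\frac{c_n}{\log(\rho/\varepsilon)}\Big)R\Big).$$

**Proof.** We use (3.1) and take $\eta$ sufficiently small throughout.

(i) If $\alpha>\beta$, apply Proposition 3.1. The remaining case is $n=2$ and $\beta/2<\alpha\le\beta$. It follows from Lemmas 3.3 and 2.4(c).

(ii) Combine Lemma 3.4 with Lemma 2.4(a) for $n\ge3$, and with Lemma 2.4(b) for $n=2$.

(iii) By Proposition 3.1 we may assume $\alpha\le\beta$. If $\rho<50\varepsilon$, search a $\frac12(\rho-\varepsilon)$-net of $B(o,R)$, at cost $CNe^{(n-1)R}$. Otherwise, convexity of $g$ in $t$ gives $\Phi(\rho,c)\ge\rho c$, so $\cos\alpha\le\varepsilon/\rho$. Lemmas 3.3 and 2.4(d) then apply with $\vartheta=2\varepsilon/\rho$. ∎

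**Remark 3.1.**

1. In the hard instances only one convex set is unknown. The lower bound therefore persists if all other constraints are disclosed and resolvents with arbitrary step sizes are available. In particular, it applies to Algorithm 3.3 of [1] with $\Psi_j=0$ and $\varphi_j=A_j$.
2. The theorem does not decide the critical case $\varepsilon=E_n(\rho)$.

The next result describes the dependence on the number of mappings. In its parameter range, it shows that a number of mappings proportional to $R$ is necessary in (ii).

**Theorem 3.2.** *Consider the class (F) on $\mathbb H^n$ with $n\ge3$, $N\ge2$ and $64\rho^2\le\varepsilon\le\rho/4$. Put $D=\min\{R,N\varepsilon/\rho^2\}$. Then, with $C_n$ depending only on $n$,*
$$e^{(n-2)(D/48-1)}-1\ \le\ Q\ \le\ C_nN^2R^2\varepsilon^{-2n}e^{80(n-1)D}.$$

**Proof.** *Lower bound.* Let $P$ be a totally geodesic hyperplane through $o$. Use Fermi coordinates $(z,y)\in P\times\mathbb R$, in which the metric is $\cosh^2y\,g_P+dy^2$. Put
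$$m=\lfloor N/2\rfloor,\qquad\theta=8\rho^2,\qquad w=\varepsilon/\theta-4,\qquad D'=\min\{R,mw\}.$$
Then $D'\ge\max\{1,D/48\}$. Choose $a$ uniformly on the sphere of radius $D'$ about $o$ in $P$.

Let $I_i=[(i-1)w,iw]$ for $i<m$, and $I_m=[(m-1)w,\infty)$. Let $J_i$ be the $2$-neighborhood of $I_i$. Write $t=d(o,z)$, and let $S_i:P\to P$ be the radial mapping that replaces $t$ by $\phi_i(t)=t-\theta\,|[0,t]\cap J_i|$. Define
$$f_i(z)=2\rho\min\{(1-\operatorname{dist}(t,I_i))_+,\ d(z,a)\},\qquad T_{i,\pm}(z,y)=(S_iz,\pm f_i(z)).$$
If $N$ is odd, add the identity.

Each $S_i$ is nonexpansive. Where $\operatorname{dist}(t,I_i)<1$, we have $\phi_i'=1-\theta$ and $t-\phi_i\ge\theta\min\{t,1\}$. Since $\sinh\phi_i/\sinh t\le\min\{\phi_i/t,e^{\phi_i-t}\}$, it follows that $\|dS_i\|\le e^{-\theta}$ there. So almost everywhere in that region,
$$\|dT_{i,\pm}\|^2\le e^{-16\rho^2}\cosh^2 2\rho+4\rho^2\le e^{-12\rho^2}+4\rho^2\le1.$$
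Elsewhere $f_i=0$. Thus the mappings are nonexpansive, and $r(a)\le\theta(w+4)=\varepsilon$.

Outside $H=\{(z,y):d(z,a)<1\}$ the mappings do not depend on $a$, and $r\ge\max_if_i=2\rho$. If $d(z,a)<1$, the angle at $o$ between $z$ and $a$ is acute, with sine at most $\sinh1/\sinh D'\le e^{1-D'}$. The corresponding cap of $S^{n-2}$ has probability at most $\frac12e^{-(n-2)(D'-1)}$. Lemma 2.3 gives the lower bound.

*Upper bound.* If $D=R$, search a $(\rho/4)$-net of $B(o,R)$. Otherwise compute $\mathcal S$ with $\sigma=\varepsilon/2$, and put $\ell=\log(24/\varepsilon)$.

Let $\gamma$ be the unit-speed line from $o$ through $a$. By convexity, $d(\gamma(t),\mathcal S)$ is nondecreasing for $t\ge0$. Consider the interval of $t\in[0,d(o,a))$ on which it is at least $\ell$. Fix $j$, let $x=\gamma(t)$, and put $\varrho=d(x,T_jx)$.

Let $b_\pm$ be the Busemann functions of $\gamma(\pm\infty)$ that vanish at $x$. The attractor inequalities, (2.3) and Lemma 2.1 give
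$$e^{b_+(T_jx)}\le e^\varepsilon,\qquad e^{b_-(T_jx)}\le e^{\varepsilon/2}+\tfrac\varepsilon6\sinh\varrho .$$
The left sides add up to $2\cosh\varrho$. Hence $\sinh\varrho\le3$, and so $b_\pm(T_jx)\le\varepsilon$.

Let $T_j\gamma(t)$ have distance $y(t)$ from $\gamma$ and foot point $\gamma(t+v(t))$. Then $e^{b_\pm(T_jx)}=e^{\mp v}\cosh y$, so $|v|\le\varepsilon$. Nonexpansiveness gives $(1+v')\cosh y\le1$ almost everywhere. Integrating over the interval,
$$\int(1-\operatorname{sech}y)\,dt\le2\varepsilon .$$
Since $1-\operatorname{sech}(\rho/4)\ge\rho^2/40$, the set where $y>\rho/4$ has measure at most $80\varepsilon/\rho^2$. Outside this set, $\varrho\le|v|+y\le\rho/2$.

Taking the union over $j$, we find that some point of $[o,a]$ with $r\le\rho/2$, possibly $a$ itself, lies within $\ell+80D+1$ of $\mathcal S$. Searching a $(\rho/4)$-net of that neighborhood gives the stated cost. ∎

## 4. Example

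We show that the algorithm of [1] does not reach the threshold. In $\mathbb H^n$, let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$. Let $a$ lie at distance $R$ from $o$ on a perpendicular geodesic. Put
$$\sigma=\sqrt{\varepsilon\tanh R},\qquad f(y)=\max\{-\sigma,\min\{y-2\sigma,0\}\}.$$

Consider the elements $(\gamma(y),f(y)\gamma'(y))$ for $y\in\mathbb R$, together with $(a,-\varepsilon e_a(o))$. Pairs on $\gamma$ satisfy (2.1) because $f$ is nondecreasing. For a pair involving $a$, right-triangle trigonometry shows that the left side of (2.1) equals
$$\frac{|f(y)|\tanh y-\varepsilon\tanh R}{\tanh d(\gamma(y),a)}.$$
This is nonpositive, since $|f(y)|\tanh y\le\sigma^2$.

Let $A_1$ be the extension given by Lemma 2.2(b). Let $A_2$ be its mirror image in the hyperplane through $o$ perpendicular to $\gamma$. These two fields form an instance of (I).

For every step size, both resolvents map $\gamma$ into itself, because their defining equations can be solved on $\gamma$. The unit-step resolvent of $A_1$ moves $\gamma(y)$ by $\sigma$ when $y\le0$, and that of $A_2$ does so when $y\ge0$.

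Run Algorithm 3.3 of [1] with $\Psi_j=0$, $\varphi_j=A_j$, $U$ the identity, the constant contraction with value $o$, and $x_0=x_1=o$. For every admissible choice of its parameters, all iterates stay on $\gamma$. Hence
$$r(x_k)\ge\sqrt{\varepsilon\tanh R}\qquad\text{for all }k.$$
By Theorem 3.1(i), a number of evaluations polynomial in $N$ and $R$ suffices to reach residual $(1+o(1))\sqrt{\varepsilon/2}$ when $n\ge3$, and $(1+o(1))\sqrt2\,\varepsilon$ when $n=2$, as $\varepsilon\to0$. By Theorem 3.1(ii), no method of polynomial cost can improve either constant on the class (I).

## References

[1] The paper under discussion: an inertial forward-backward-forward splitting method for common solutions of variational inclusions and fixed point problems on Hadamard manifolds (title and authors absent from the copy used).

[2] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, *Pure Appl. Funct. Anal.* 3 (2018).

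[3] L. Hamilton and A. Moitra, No-go theorem for acceleration in the hyperbolic plane, arXiv:2101.05657.

[4] C. Criscitiello and N. Boumal, Curvature and complexity: better lower bounds for geodesically convex optimization, arXiv:2306.02959.

[5] C. Criscitiello, Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space, arXiv:2610.26815.

[6] W. Wu et al., Geodesically convex optimization in hyperbolic space: matching lower bounds, arXiv:2610.12184.

[7] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] P. Mattila, Distribution of sets and measures along planes, *J. London Math. Soc.* 38 (1988).

[9] A. Salli, On the Minkowski dimension of strongly porous fractal sets in $\mathbb R^n$, *Proc. London Math. Soc.* 62 (1991).

[10] C. Li, G. López, V. Martín-Márquez and J.-H. Wang, Resolvents of set-valued monotone vector fields in Hadamard manifolds, *Set-Valued Var. Anal.* 19 (2011).

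[11] F. A. Valentine, Contractions in non-Euclidean spaces, *Bull. Amer. Math. Soc.* 50 (1944).

[12] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
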